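\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf e}
\newcommand{\s}{\mathbf s}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the convergence of the Douglas-Rachford iteration for a nearly round sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{47J25, 90C26, 37N40}

\begin{abstract}
For a sphere and an affine subspace crossing it, the Douglas-Rachford iteration converges from almost every starting point. It is shown that this property survives all small smooth deformations of the sphere if and only if the subspace is a hyperplane. For a hyperplane and a $C^2$-small deformation, the exceptional starting points form a closed set of Hausdorff dimension at most $1+o(1)$. In every higher codimension, there are arbitrarily small analytic deformations for which an open set of starting points is attracted to cycles. For a line in $\R^d$, $d\ge3$, these can be taken to be ellipsoids.
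\end{abstract}

\keywords{Douglas-Rachford iteration, robust stability, ellipsoid, Hausdorff dimension}

\maketitle

\section{Introduction}

For a non-empty closed set $A\subseteq\R^d$, let $P_Ax$ be the set of points of $A$ nearest to $x$ in the Euclidean norm $\|\cdot\|$, and let $R_A=2P_A-I$. The Douglas-Rachford operator of two such sets is
\[
T_{A,B}=\frac{I+R_BR_A}{2}.
\]
By an \emph{orbit} we mean any sequence $\{x_n\}_{n=0}^\infty$ with $x_{n+1}\in T_{A,B}x_n$. When $A$ and $B$ are convex and intersect, every orbit converges~\cite{LM79}. For non-convex sets, general theorems are mostly local~\cite{HL13,Pha16}, and global ones are confined to particular geometries. See the survey~\cite{LS18}.

The basic example is that of the unit sphere $S\subseteq\R^d$ and an affine subspace. Fix an orthogonal decomposition and a unit vector,
\[
\R^d=U\oplus V,\qquad \dim U=k\ge1,\qquad \dim V=m\ge 1,\qquad \e\in V .
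\]
Write $x=(u,v)$ accordingly, and let $\Pi_U$, $\Pi_V$ be the orthogonal projections. For $\lambda\in[0,1)$, put $L_\lambda=U+\lambda\e$. For any non-empty closed set $\Sigma$, the operator $T_\Sigma=T_{\Sigma,L_\lambda}$ is then
\begin{align}\label{for dr}
T_\Sigma x=\big\{\Pi_Up+\Pi_V(x-p)+\lambda\e~\big|~p\in P_\Sigma x\big\}.
\end{align}
For $\Sigma=S$ and a line, Borwein and Sims~\cite{BS11} proved local convergence, as well as global convergence when $\lambda=0$. An explicit region of convergence was found in~\cite{AB13}, and Benoist~\cite{Ben15} settled the case $\lambda\in(0,1)$ by means of a Lyapunov function.

\begin{thm}[\cite{BS11,Ben15}]\label{thm Ben}
Let $\lambda\in[0,1)$ and $x\in\R^d\setminus V$. Then $T_S^nx\notin V$ for all $n$, and $T_S^nx$ converges to a point of $S\cap L_\lambda$.
\end{thm}

The case $k>1$ follows from the case of a line, since the subspace $\R u\oplus V$ contains the whole orbit of $(u,v)$.

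Giladi~\cite{Gil16} showed that, for a line, this convergence is robust: on each of the two half-spaces bounded by $V$, it tolerates errors of size $\tau(x)$ at the point $x$. The tolerance $\tau$ must vanish as $x$ approaches $V$, because the perturbed orbits have to remain in the half-space. This leaves out a natural source of error, namely that the sphere may not be exactly round. A deformation of $S$ produces errors which do not vanish near $V$, and near the centre they are not even small. Orbits can then cross $V$ repeatedly. In this note we ask whether the iteration still converges from almost every starting point.

The closest earlier work is that of Borwein, Lindstrom, Sims, Schneider and Skerritt~\cite{BLSSS18}. They proved local convergence for an ellipse and a line, and found attracting cycles numerically for ellipses with axis ratio $2$ or more. Lyapunov functions have also been constructed for a hyperplane and certain graphs~\cite{DT17}, and for a line and a pair of lines~\cite{GR17}. As far as we know, almost everywhere convergence has not been proved for a line and a non-circular ellipse in general position, nor has it been shown to fail for smooth surfaces arbitrarily $C^2$-close to the sphere.

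It turns out that the answer depends only on the codimension $m$. It is positive if $m=1$ and negative if $m\ge2$. Thus, although Theorem~\ref{thm Ben} for a line reads the same in all dimensions, almost everywhere convergence is stable under deformation only in the plane.

Section~\ref{sec prelim} collects a few facts about projections and states the two theorems. The positive result is proved in Section~\ref{sec pos} and the negative one in Section~\ref{sec neg}.

\section{Preliminaries and statement of the main results}\label{sec prelim}

\subsection{Deformations of the sphere}

\begin{defin}
For $\eps\in(0,1)$, an \emph{$\eps$-deformation} of $S$ is a hypersurface
\[
\Sigma=\Sigma_g=\big\{(1+g(\omega))\,\omega~\big|~\omega\in S\big\},\qquad g\in C^2(S),\quad \|g\|_{C^2}\le\eps .
\]
Its \emph{exceptional set} $E(\Sigma)$ consists of those $x\in\R^d$ for which at least one orbit of $T_\Sigma$ starting at $x$ fails to converge to a point of $\Sigma\cap L_\lambda$.
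\end{defin}

In this notation, $E(S)=V$. Let $\nu(p)$ be the outer unit normal at $p\in\Sigma$, and let $\A_p=D\nu(p)$ be the shape operator, so that $\A_p=I$ on $S$. If $p\in P_\Sigma x$, then $x=p+t\nu(p)$, where $t$ is the signed distance from $x$ to $\Sigma$. The graph of $P_\Sigma$ is closed. We use two further standard facts.

\smallskip
\noindent\textbf{(P1)} If $P_\Sigma x=\{p\}$ and $I+t\A_p$ is positive definite, then $P_\Sigma$ is single-valued and $C^1$ near $x$, it maps $p+t'\nu(p)$ to $p$ for $t'$ near $t$, and
\[
DP_\Sigma(x)=(I+t\A_p)^{-1}\,\Pi_{\nu(p)^\perp}.
\]
\noindent\textbf{(P2)} As $\eps\to0$, we have $P_\Sigma x\to x/\|x\|$ uniformly on $\{\|x\|\ge r\}$, for every $r>0$. On $\{\frac12\le\|x\|\le\frac32\}$, the map $P_\Sigma$ is single-valued for small $\eps$ and the convergence holds in $C^1$.
\smallskip

The first is the inverse function theorem for $(p,t)\mapsto p+t\nu(p)$. For the second, note that $\nu(p)=p+O(\eps)$, so that $x=(1+t)\nu(p)+O(\eps)$ with $1+t\ge-\eps$. Moreover, for $|t|\le\frac34$ the map $(p,t)\mapsto p+t\nu(p)$ is $C^1$-close to polar coordinates, and hence an embedding.

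\subsection{Statement of the main results}

We write $\mathcal H^s$ for the $s$-dimensional Hausdorff measure.

\begin{thm}\label{thm pos}
Assume that $m=1$, that is, $L_\lambda$ is a hyperplane. For every $\lambda\in[0,1)$ and $\alpha\in(0,1)$ there exists $\eps>0$ such that, for every $\eps$-deformation $\Sigma$, the set $E(\Sigma)$ is closed and
\[
\mathcal H^{1+\alpha}\big(E(\Sigma)\big)=0 .
\]
All orbits starting in the complement of $E(\Sigma)$, which is an open set of full Lebesgue measure, converge at a linear rate to points of $\Sigma\cap L_\lambda$.
\end{thm}

For $d=2$ this covers a line and every ellipse sufficiently close to the circle, whatever the directions of its axes. Since $E(S)$ is a line, the exponent $1+\alpha$ cannot be replaced by $1$. Nor can the $C^2$ norm be replaced by a $C^{1,\theta}$ norm with $\theta<1$, see Remark~\ref{rmk holder}.

\begin{thm}\label{thm neg}
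Assume that $m\ge2$. For every $\lambda\in[0,1)$, every integer $r\ge2$ and every $\eps>0$, there exist a real analytic $g$ with $\|g\|_{C^r}\le\eps$, an integer $Q\ge3$ and a non-empty open set $\Omega\subseteq\R^d$ with the following property. Every point of $\Omega$ has a unique orbit under $T_{\Sigma_g}$, this orbit converges to a cycle of least period $Q$, and its projections onto $\Sigma_g$ have no cluster point in $L_\lambda$.

If $k<m$, and in particular if $L_\lambda$ is a line and $d\ge3$, then $\Sigma_g$ can be taken to be an ellipsoid.
\end{thm}

An explicit ellipsoid with $Q=3$ is given in Remark~\ref{rmk example}.

\begin{remark}
The proof of Theorem~\ref{thm pos} uses compactness and gives no explicit value of $\eps$. The surfaces in Theorem~\ref{thm neg} are specially chosen, and their cycles come in one-parameter families. We do not know whether the same failure occurs on an open set of deformations accumulating at $S$. \qede
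\end{remark}

\section{Proof of Theorem~\ref{thm pos}}\label{sec pos}

We first confine the non-convergent orbits to a thin neighbourhood of $V$. This step holds in every codimension and is in the spirit of~\cite{Gil16}. Part~(ii) is a local convergence statement of a familiar kind~\cite{HL13,Pha16,BLSSS18}. It is proved here because the size of the neighbourhood must not depend on $\Sigma$.

\begin{prop}\label{prop confine}
For every $\lambda\in[0,1)$ there exists $\rho\ge1$ with the following property. Let $D=\{\|u\|\le2,\ \|v\|\le\rho\}$. For every $\delta>0$, if $\eps$ is small enough and $\Sigma$ is an $\eps$-deformation, then
\begin{enumerate}
\item[(i)] every orbit of $T_\Sigma$ eventually stays in $D$;
\item[(ii)] there is an open set $O\supseteq\Sigma\cap L_\lambda$ such that every orbit which meets $O$ converges at a linear rate to a point of $\Sigma\cap L_\lambda$;
\item[(iii)] every orbit which meets $D\cap\{\|u\|\ge\delta\}$ meets $O$.
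\end{enumerate}
\end{prop}

\begin{proof}
(i) Choose $\rho_0\ge2$ with $\rho_0/\sqrt{\rho_0^2+4}\ge\frac{1+\lambda}2$, and let $\rho=\rho_0+3$. Let $(u',v')\in T_\Sigma(u,v)$. By~\eqref{for dr}, we always have $\|u'\|\le2$ and $\|v'\|\le\|v\|+3$. If $\|u\|\le2$ and $\|v\|\ge\rho_0$, then by (P2), for small $\eps$,
\[
\|v'\|\le\|v\|-\frac{\|v\|}{\|x\|}+\lambda+\frac{1-\lambda}4\le\|v\|-\frac{1-\lambda}4 .
\]
This proves (i).

(ii) Let $\Gamma=S\cap L_\lambda$ and $\Gamma_\Sigma=\Sigma\cap L_\lambda$. For small $\eps$, every ray in $L_\lambda$ issuing from $\lambda\e$ meets $\Sigma$, so $\Gamma_\Sigma\to\Gamma$ in the Hausdorff metric as $\eps\to 0$. At $z\in\Gamma_\Sigma$, write $\nu(z)=s\hat u+c\hat v$, with unit vectors $\hat u\in U$, $\hat v\in V$ and $s,c\ge0$. Then $c=\lambda+O(\eps)$ and $s>0$. Hence $\Gamma_\Sigma$ is a compact submanifold whose normal space at $z$ is $\R\hat u\oplus V$. A vector in this space has the form $\xi=a\hat u+b\hat v+\xi'$, with $\xi'\in V$ orthogonal to $\hat v$. By~\eqref{for dr} and (P1),
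\begin{align}\label{rotation}
DT_\Sigma(z)\xi=c\big((ac-bs)\hat u+(as+bc)\hat v\big),\qquad\text{so}\qquad \|DT_\Sigma(z)\xi\|\le c\|\xi\|.
\end{align}

Let $\gamma=\frac{1-\lambda}8$. Choose $r\in(0,\frac14)$ such that $\|DT_S(x)-DT_S(x')\|\le\gamma$ for all $x,x'$ in the annulus of (P2) with $\|x-x'\|\le r$. Take $\eps$ so small that $c\le\lambda+\gamma$, that $\|DT_\Sigma-DT_S\|\le\gamma$ on the annulus, and that the Hausdorff distance between $\Gamma_\Sigma$ and $\Gamma$ is less than $r/2$. Define
\[
O=\{x~|~\dist(x,\Gamma_\Sigma)<r\}\ \supseteq\ O_0=\{x~|~\dist(x,\Gamma)<r/2\}.
\]
Let $x\in O$ and let $z\in\Gamma_\Sigma$ be nearest to $x$. Then $T_\Sigma z=z$, and~\eqref{rotation} applies to $\xi=x-z$. Along the segment $[z,x]$, the derivative of $T_\Sigma$ differs from $DT_\Sigma(z)$ by at most $3\gamma$. Therefore
\[
\|T_\Sigma x-z\|\le(\lambda+4\gamma)\|x-z\|=\tfrac{1+\lambda}2\,\|x-z\| .
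\]
Thus $O$ is invariant and the distance to $\Gamma_\Sigma$ decreases geometrically. Since also $\|T_\Sigma x-x\|\le2\dist(x,\Gamma_\Sigma)$, (ii) follows.

(iii) Otherwise there are $\eps_i$-deformations, with $\eps_i\to0$, and corresponding orbits $\{x^i_n\}_{n=0}^\infty$ which start in the compact set $D\cap\{\|u\|\ge\delta\}$ and avoid $O_0$. Passing to a subsequence, $x_0^i\to x\notin V$. By (P2) and induction, $x_n^i\to T_S^nx$ for each $n$. Then $\{T_S^nx\}$ avoids the open set $O_0$, which contradicts Theorem~\ref{thm Ben}.
\end{proof}

For the rest of this section $m=1$, and we write $x=(u,y)$ with $y=\langle x,\e\rangle$. Near the axis $V$, the operator $T_\Sigma$ has two branches, one for each pole. On average they expand in the $u$ direction. The choice of branch is ambiguous only near the centre, where the expansion is very strong. The next proof weighs this expansion against the number of itineraries with the help of an invariant cone, as is customary for piecewise hyperbolic maps.

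\begin{prop}\label{prop thin}
Assume that $m=1$, $\lambda\in[0,1)$ and $\alpha\in(0,1)$, and let $\rho$ be as in Proposition~\ref{prop confine}. There exists $\delta\in(0,\frac12]$ such that the following holds for every $\eps$-deformation with $\eps$ small enough. If $\Lambda$ is the set of starting points of orbits contained in
\[
D_\delta=\{\|u\|\le\delta,\ |y|\le\rho\},
\]
then $\mathcal H^{1+\alpha}(\Lambda)=0$.
\end{prop}

\begin{proof}
We will choose a large integer $N$ and then a small $\eta\in(0,1)$. Constants denoted by $C$, or implicit in $O(\cdot)$, depend only on $\lambda$. Given $\eta$, take $\delta$ and then $\eps$ so small that $\Sigma\cap\{\|u\|\le\delta\}$ consists of two graphs $y=f_\sigma(u)$, $\sigma=\pm1$, with
\begin{align}\label{graphs}
|f_\sigma-\sigma|\le\eta,\qquad\|\nabla f_\sigma\|\le\eta,\qquad\|\nabla^2f_\sigma+\sigma I\|\le\eta .
\end{align}

Call a finite orbit $x_0,\dots,x_N$ contained in $D_\delta$ a \emph{block}. By~\eqref{for dr}, the nearest point used at step $n$ is $p_n=(u_{n+1},f(u_{n+1}))$, where $f=f_{\sigma_n}$ for some sign $\sigma_n$. We call $\s=(\sigma_0,\dots,\sigma_{N-1})$ the \emph{word} of the block. Since $x_n-p_n$ is normal to the graph, \eqref{for dr} can be inverted:
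\begin{align}\label{inverse}
u_n=u_{n+1}-(y_{n+1}-\lambda)\nabla f(u_{n+1}),\qquad y_n=y_{n+1}-\lambda+f(u_{n+1}).
\end{align}
Up to the order of the reflections, this formula is in~\cite[Lemma~3.5]{DT17}. Comparing $p_n$ with the point $(u_n,f_{-\sigma_n}(u_n))\in\Sigma$ gives $|y_n-\sigma_n|-\eta\le|y_n+\sigma_n|+\eta$. If $\sigma_ny_n<0$, this says that $\min\{|y_n|,1\}\le\eta$. Hence
\begin{align}\label{pseudo}
|y_{n+1}-(y_n-\sigma_n+\lambda)|\le\eta,\qquad \sigma_ny_n\ge-\eta .
\end{align}

\smallskip
\noindent\emph{Step 1: two blocks with the same word.} Let $\Delta$ denote the difference between the coordinates of $x_0,\dots,x_N$ and those of a second block with the same word. By~\eqref{graphs} and~\eqref{inverse},
\begin{align*}
\Delta u_n&=\big(1+\sigma_n(y_{n+1}-\lambda)\big)\Delta u_{n+1}+O(\eta\|\Delta x_{n+1}\|),\\
\Delta y_n&=\Delta y_{n+1}+O(\eta\|\Delta x_{n+1}\|).
\end{align*}
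By~\eqref{pseudo}, $1+\sigma_n(y_{n+1}-\lambda)=\sigma_ny_n+O(\eta)$. Iterating $N$ times, we obtain a constant $C_N>0$, depending only on $\lambda$ and $N$, such that
\begin{align}\label{two point}
\begin{split}
\|\Delta u_0\|&\le\Big(\prod_{n<N}|y_n|\Big)\|\Delta u_N\|+C_N\eta\max\{\|\Delta u_N\|,|\Delta y_N|\},\\
|\Delta y_0-\Delta y_N|&\le C_N\eta\max\{\|\Delta u_N\|,|\Delta y_N|\}.
\end{split}
\end{align}
For each word $\s$ which occurs, define
\[
\theta(\s)=C_N\eta+\sup\prod_{n<N}|y_n| ,
\]
where the supremum is over all blocks with word $\s$.

\smallskip
\noindent\emph{Step 2: the choice of $N$ and $\eta$.} We claim that they can be chosen so that
\begin{align}\label{pressure}
\sum_{\s}\theta(\s)^\alpha\le\frac12 .
\end{align}
By~\eqref{pseudo}, $\sigma_ny_n\ge|y_n|-2\eta$, and so along any block
\begin{align*}
(y_{n+1}-\lambda)^2-(y_n-\lambda)^2&\le(y_n-\sigma_n)^2-(y_n-\lambda)^2+C\eta\\
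&\le-2(1-\lambda)|y_n|+1-\lambda^2+C\eta .
\end{align*}
Summing over $n<N$ gives
\[
\frac1N\sum_{n<N}|y_n|\le\frac{1+\lambda}2+C\Big(\frac1N+\eta\Big)\le\kappa:=\frac{3+\lambda}4<1,
\]
provided that $1/N$ and $\eta$ are small. By the inequality of arithmetic and geometric means, $\theta(\s)\le\kappa^N+C_N\eta$ for every word.

Call a word \emph{regular} if it is the word of some block with $|y_n|>N\eta$ for all $n<N$. For such a block, put $\bar y_0=y_0$ and $\bar y_{n+1}=\bar y_n-\sigma_n+\lambda$. Then $|\bar y_n-y_n|\le n\eta$, so by~\eqref{pseudo}, $\sigma_n=\sgn y_n=\sgn\bar y_n$ for $n<N$. Now $\bar y_n$ equals $y_0+n\lambda$ minus an integer determined by $\sigma_0,\dots,\sigma_{n-1}$. By induction on $n$, the word is therefore determined by the position of $y_0$ relative to the points of $[-\rho,\rho]\cap\bigcup_{n<N}(\Z-n\lambda)$. Hence there are at most $CN$ regular words.

If a word is not regular, then every block with this word has $|y_n|\le N\eta$ for some $n<N$. Consequently,
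\[
\sum_\s\theta(\s)^\alpha\le CN\big(\kappa^N+C_N\eta\big)^\alpha+2^N\big(N\eta\rho^{N-1}+C_N\eta\big)^\alpha .
\]
Choosing $N$ large, with $CN\kappa^{N\alpha}\le\frac14$, and then $\eta$ small, gives~\eqref{pressure}. In particular, $C_N\eta\le\theta(\s)\le\frac12$.

\smallskip
\noindent\emph{Step 3: covering $\Lambda$.} Consider two blocks with the same word $\s$. If $\|\Delta u_N\|\le|\Delta y_N|$, then~\eqref{two point} gives $\|\Delta u_0\|\le\frac12|\Delta y_N|\le|\Delta y_0|$. Using the contrapositive of this, and then~\eqref{two point} again,
\begin{align}\label{cone}
\|\Delta u_0\|>|\Delta y_0|\quad\Longrightarrow\quad\|\Delta u_N\|>|\Delta y_N|\ \text{ and }\ \|\Delta u_0\|\le\theta(\s)\|\Delta u_N\| .
\end{align}
Let $\Lambda(\s_1,\dots,\s_j)$ be the set of starting points of orbits in $D_\delta$ whose first $j$ consecutive blocks have the words $\s_1,\dots,\s_j$. Put $\theta=\theta(\s_1)\cdots\theta(\s_j)$. Applying~\eqref{cone} $j$ times and using $2\delta\le1$, we see that any two points of this set satisfy
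\[
\|\Delta u_0\|\le\max\{|\Delta y_0|,\theta\}.
\]
Cut $[-\rho,\rho]$ into at most $C/\theta$ intervals of length at most $\theta$. This divides $\Lambda(\s_1,\dots,\s_j)$ into at most $C/\theta$ sets of diameter at most $2\theta\le2^{1-j}$. As the words vary, these sets cover $\Lambda$, and the sum of the $(1+\alpha)$-th powers of their diameters is at most
\[
4C\Big(\sum_\s\theta(\s)^\alpha\Big)^j\stackrel{\eqref{pressure}}{\le}4C\,2^{-j}.
\]
Letting $j\to\infty$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm pos}]
Take $\delta$ from Proposition~\ref{prop thin}, and take $\eps$ small enough for both propositions. Call an orbit \emph{bad} if it does not converge to a point of $\Sigma\cap L_\lambda$. By Proposition~\ref{prop confine}(ii), an orbit is bad if and only if it avoids the open set $O$, and all other orbits converge at a linear rate. If the starting points of a sequence of bad orbits converge, then by a diagonal argument a subsequence converges termwise. The limit is an orbit, since $T_\Sigma$ has closed graph, and it avoids $O$. Hence $E(\Sigma)$ is closed.

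Let $\{x_n\}$ be a bad orbit, and let $p_n\in P_\Sigma x_n$ be the point used at step $n$. By Proposition~\ref{prop confine}(i) and (iii), $x_n\in\Lambda$ for some $n$. Moreover, $\nu(p_n)\notin U$ for every $n$. Indeed, otherwise~\eqref{for dr} gives $x_{n+1}=(\Pi_Up_n,\lambda)$ with $\|\Pi_Up_n\|=1+O(\eps)\ge\delta$, contradicting Proposition~\ref{prop confine}(iii).

The set $\{p\in\Sigma~|~\nu(p)\notin U\}$ is a countable union of graphs of $C^2$ functions $f$ defined on open subsets of $U$. For each such $f$, formula~\eqref{inverse} defines a $C^1$ map $\Psi_f$ on an open subset of $\R^d$, and $x_n=\Psi_f(x_{n+1})$ whenever $p_n$ lies on the graph of $f$. Thus $E(\Sigma)$ is contained in the union of the images of $\Lambda$ under the countably many finite compositions of these maps, each taken on its domain. Locally Lipschitz maps preserve $\mathcal H^{1+\alpha}$-null sets, so $\mathcal H^{1+\alpha}(E(\Sigma))=0$. Since $1+\alpha<d$, the set $E(\Sigma)$ is also Lebesgue null.
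\end{proof}

\section{Proof of Theorem~\ref{thm neg}}\label{sec neg}

Let $Z=V\cap\e^\perp$ and $W=\e^\perp=U\oplus Z$, and write $x=y\e+w$ with $w\in W$. Let $J=\Pi_U-\Pi_Z$, acting on $W$. We look for cycles on the axis $\R\e$ whose points project onto the poles $\pm\e$. On such points, $T_\Sigma$ acts by
\[
\varphi_\lambda(y)=y-\sgn y+\lambda .
\]
This map also describes the iteration for a hyperplane and two points, studied in~\cite{BDL18}. Our cycle will pass close to a focal point of $\Sigma$ twice. The first passage transfers part of the expanding $U$ component into $Z$, and the second transfers it back so as to cancel the expansion. This is where $Z\neq\{0\}$ is needed. We begin with a stability criterion, valid for all $m\ge1$.

\begin{prop}\label{prop cycle}
Let $y_0,\dots,y_{Q-1}$ be a cycle of $\varphi_\lambda$ consisting of distinct non-zero numbers. Assume that the $C^2$ hypersurface $\Sigma=\Sigma_g$ contains $\pm\e$, with outer normals $\pm\e$ and shape operators $\A_\pm$. Assume that for each $l$ we have $P_\Sigma(y_l\e)=\{(\sgn y_l)\e\}$, and that $I+(|y_l|-1)\A_{\sgn y_l}$ is positive definite. Define operators on $W$ by
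\begin{align}\label{def K}
K_l=\Pi_Z+J\big(I+(|y_l|-1)\A_{\sgn y_l}\big)^{-1},\qquad K=K_{Q-1}\cdots K_1K_0 .
\end{align}
If the spectral radius of $K$ is less than $1$, then every point near $y_0\e$ has a unique orbit, which converges to a cycle of least period $Q$. The projections of this orbit onto $\Sigma$ cluster only at $\pm\e$.
\end{prop}

\begin{proof}
By (P1) and~\eqref{for dr}, $T_\Sigma$ is single-valued and $C^1$ near $y_l\e$, and $T_\Sigma(y\e)=\varphi_\lambda(y)\e$ for $y$ near $y_l$. Its derivative at $y_l\e$ is $1\oplus K_l$ on $\R\e\oplus W$. Hence $T_\Sigma^Q$ fixes all points of the axis near $y_0\e$, and its derivative at $y_0\e$ is $1\oplus K$. Choose a norm $|\cdot|$ on $W$ in which the norm of $K$ is less than some $\theta<1$. Writing $T_\Sigma^Q(y\e+w)=y'\e+w'$, the mean value inequality gives $t>0$ such that
\[
|w'|\le\theta|w|,\qquad|y'-y|\le|w|,\qquad\text{whenever }|y-y_0|\le t,\ |w|\le t .
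\]
If $|y-y_0|<t/2$ and $|w|<(1-\theta)t/2$, the iterates under $T_\Sigma^Q$ therefore remain in this region and converge to a point of the axis. For small $t$, that point has least period $Q$ and its cycle projects onto the poles.
\end{proof}

The next proposition supplies the cycles.

\begin{prop}\label{prop arith}
For every $\lambda\in[0,1)$ there are fractions $M/Q\in(0,1)$, arbitrarily close to $\lambda$ and with $Q$ arbitrarily large, such that $\varphi_{M/Q}$ has a cycle $y_0,\dots,y_{Q-1}$ with the following properties.
\begin{enumerate}
\item[(a)] The $y_l$ are distinct odd multiples of $1/Q$, all greater than $-1$, and $y_0=1$.
\item[(b)] There are $0<i<j<Q$ with $y_i=-1/Q$, $y_j=1/Q$ and $\prod_{i<l<j}(|y_l|-1)>0$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose an odd prime $q$ and an integer $h\equiv3\pmod4$, with $0<h<q$ and $h/q$ close to $\lambda$. The equation $qM-hQ=2$ has integer solutions. In each of them $M\equiv Q\pmod2$, and adding $(h,q)$ to $(M,Q)$ gives another one. Hence there are solutions with $M$ and $Q$ odd and arbitrarily large. For these, $\gcd(M,Q)=1$ and $M/Q=h/q+2/(qQ)$, and we may assume that $1<M<Q$.

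The map $n\mapsto n-Q\sgn n+M$ preserves the set of the $Q$ odd integers in $(M-Q,M+Q)$. Modulo $2Q$ it is addition of $M+Q$. Since $\gcd(M+Q,2Q)=2$, it permutes this set cyclically. The set contains $-1$, $1$ and $Q$. Dividing by $Q$ and starting from $1$ gives a cycle which satisfies (a).

Modulo $2$, the $l$-th iterate of $-1/Q$ is
\begin{align}\label{iterate}
-\frac1Q+l\Big(1+\frac MQ\Big)=\frac{l(h+q)}q+\frac1Q\Big(\frac{2l}q-1\Big).
\end{align}
Thus the $q$-th iterate is $1/Q$. For $0<l<q$, the first term on the right of~\eqref{iterate} runs modulo $2$ through the numbers $2a/q$, $0<a<q$, and the second is less than $1/Q$ in absolute value. So for large $Q$ none of these $q-1$ iterates equals $1$. It follows that if $y_i=-1/Q$, then $j=i+q<Q$ and $y_j=1/Q$.

A point of the cycle has absolute value greater than $1$ exactly when it lies in $(1,1+M/Q)$ modulo $2$. This is the case for $l=1$, where $2a=h+q$ and the iterate is $1+(M-1)/Q$. For $1<l<q$ and large $Q$, it is the case exactly when $q<2a<q+h$, which gives $(h-1)/2$ values. The total $(h+1)/2$ is even, and so is $q-1$. Hence the product in (b) has no zero factor and an even number of negative factors.
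\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm neg}]
It suffices to treat $\lambda=M/Q$ as in Proposition~\ref{prop arith}, with $\|g\|_{C^r}=O(1/Q)$. Indeed, the iteration commutes with simultaneous translation of both sets, so for general $\lambda$ we translate by $(\lambda-M/Q)\e$. By the implicit function theorem, the translated surface is again an analytic radial graph, and it tends to $S$ in $C^r$ as $Q\to\infty$ and $M/Q\to\lambda$.

\smallskip
\noindent\emph{Step 1: a surface with given curvature at the poles.} Let $\A_\pm$ be symmetric operators on $W$ with
\begin{align}\label{pinch}
I\le\A_\pm<\frac Q{Q-1}\,I .
\end{align}
Define
\[
\Sigma=\big\{x\ne0~\big|~y^2+\langle\A(x)w,w\rangle=1\big\},\qquad
\A(x)=\frac12\Big(1+\frac y{\|x\|}\Big)\A_++\frac12\Big(1-\frac y{\|x\|}\Big)\A_- .
\]
Then $\Sigma=\Sigma_g$, where $1+g(\omega)=\big(1+\langle(\A(\omega)-I)\Pi_W\omega,\Pi_W\omega\rangle\big)^{-1/2}$. This function is analytic, and $\|g\|_{C^r}=O(1/Q)$ with a constant depending only on $r$ and $d$. The surface contains $\pm\e$, with normals $\pm\e$ and shape operators $\A_\pm$. If $\A_+=\A_-$, it is an ellipsoid.

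By~\eqref{pinch}, $\Sigma$ lies in the closed unit ball and does not meet the interior of the solid spheroid $G=\{y^2+\frac Q{Q-1}\|w\|^2\le1\}$. On the boundary of $G$,
\[
\Big\|x-\frac\e Q\Big\|^2=\Big(1-\frac1Q\Big)^2+\frac{(1-y)^2}Q .
\]
Hence the closed ball with centre $\e/Q$ and radius $1-1/Q$ lies in the interior of $G$ apart from the point $\e$, and so it meets $\Sigma$ only at $\e$. For $1/Q\le y\le1$ it contains the closed ball with centre $y\e$ and radius $1-y$. Thus $P_\Sigma(y\e)=\{\e\}$ for these $y$. The same holds for $y>1$, because $\Sigma$ lies in the unit ball. Similarly, $P_\Sigma(y\e)=\{-\e\}$ for $y\le-1/Q$. Finally, $I+(|y|-1)\A_\pm$ is positive definite for $|y|\ge1/Q$, again by~\eqref{pinch}.

Since $\pm\e\notin L_\lambda$, the theorem follows from Proposition~\ref{prop cycle} once we find $\A_\pm$ satisfying~\eqref{pinch} for which $K$ is nilpotent.

\smallskip
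\noindent\emph{Step 2: the limit of the return map.} For positive definite operators $B_\pm$ on $W$, let
\[
\A_\pm=\Big(\big(1-\tfrac1Q\big)I+sB_\pm^{-1}\Big)^{-1}.
\]
Then~\eqref{pinch} holds for all small $s>0$. Since $(I+t\A)^{-1}=I-t(\A^{-1}+tI)^{-1}$ and $\Pi_Z+J=\Pi_U$, formula~\eqref{def K} becomes
\begin{align}\label{K explicit}
K_l=\Pi_U+(1-|y_l|)\,J\Big(\big(|y_l|-\tfrac1Q\big)I+sB_{\sgn y_l}^{-1}\Big)^{-1}.
\end{align}
In particular $K_0=\Pi_U$. Hence $K$ is nilpotent if and only if the operator
\[
F(s)=s^2\,\Pi_UK_{Q-1}\cdots K_1\big|_U:U\to U
\]
is nilpotent. By~\eqref{K explicit},
\[
sK_i=s\Pi_U+\big(1-\tfrac1Q\big)JB_-,\qquad sK_j=s\Pi_U+\big(1-\tfrac1Q\big)JB_+ .
\]
For $l\ne i,j$ we have $|y_l|\ge3/Q$, so $K_l$ extends smoothly to $s=0$, where it equals
\[
\frac{1-1/Q}{|y_l|-1/Q}\Big(\Pi_U+\frac{|y_l|-1}{1-1/Q}\,\Pi_Z\Big).
\]
Therefore $F$ extends to a smooth function of $(s,B_+,B_-)$ near $s=0$, and
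\begin{align}\label{limit}
F(0)=c\,\Pi_UB_+(\Pi_U-\beta\,\Pi_Z)B_-\big|_U,\qquad\beta=\prod_{i<l<j}\frac{|y_l|-1}{1-1/Q}.
\end{align}
Here $c>0$ does not depend on $B_\pm$, and $\beta>0$ by Proposition~\ref{prop arith}(b).

\smallskip
\noindent\emph{Step 3: ellipsoids, when $k<m$.} In this case there is a linear isometry $X:U\to Z$. For $b\in\R$ near $b_0=\beta^{-1/2}$ take, in block form on $U\oplus Z$,
\[
B_+=B_-=\begin{pmatrix}I&bX^{\mathsf T}\\ bX&\mu I\end{pmatrix},
\]
where $\mu>b_0^2$ is fixed, so that the matrix is positive definite. For each unit vector $u\in U$, the plane with basis $u$, $Xu$ is invariant under $B_\pm$, $\Pi_U$ and $\Pi_Z$, and their matrices in this basis do not depend on $u$. Hence $F(s)=\chi(s,b)I$ for a smooth scalar function $\chi$. By~\eqref{limit}, $\chi(0,b)=c(1-\beta b^2)$, which has a simple zero at $b_0$. The implicit function theorem gives $b(s)\to b_0$ with $\chi(s,b(s))=0$ for small $s>0$. For this choice $K$ is nilpotent and $\A_+=\A_-$.

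\smallskip
\noindent\emph{Step 4: arbitrary $k\ge1$ and $m\ge2$.} Here we use the rank one eigenvalue assignment familiar from linear control theory. Identify $U$ with $\R^k$, and fix a unit vector $z\in Z$. Let $H=\mathrm{diag}(1,2,\dots,k)$ and $\mathbf 1=(1,\dots,1)^{\mathsf T}$. For $b\in\R^k$ take
\[
B_-=\begin{pmatrix}H&\mathbf 1z^{\mathsf T}\\ z\mathbf 1^{\mathsf T}&\mu I\end{pmatrix},\qquad
B_+=\begin{pmatrix}I&bz^{\mathsf T}\\ zb^{\mathsf T}&\mu I\end{pmatrix}.
\]
The right hand side of~\eqref{limit} is then $c(H-\beta b\mathbf 1^{\mathsf T})$, whatever the value of $\mu$, and
\[
\det\big(\zeta I-H+\beta b\mathbf 1^{\mathsf T}\big)=\prod_{a=1}^k(\zeta-a)+\beta\sum_{a=1}^kb_a\prod_{a'\ne a}(\zeta-a').
\]
By Lagrange interpolation, this is an affine bijection from $b\in\R^k$ onto the monic real polynomials of degree $k$. Let $b_0$ correspond to $\zeta^k$, and fix $\mu$ so large that $B_\pm$ are positive definite for $b$ near $b_0$. Apply the implicit function theorem to the $k$ lower coefficients of the characteristic polynomial of $F(s)/c$. It gives $b(s)\to b_0$ for which this polynomial equals $\zeta^k$ for all small $s>0$. Then $F(s)$, and hence $K$, is nilpotent, as required.
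\end{proof}

\begin{remark}\label{rmk example}
The mechanism can be checked by hand for the spheroid and the line
\[
\Sigma=\Big\{x\in\R^3~\Big|~\|x\|^2+\tfrac1{12}(x_1+2x_3)^2=1\Big\},\qquad L=\big\{(t,\tfrac13,0)~\big|~t\in\R\big\}.
\]
Here $Q=3$, and the cycle is $1\mapsto\frac13\mapsto-\frac13\mapsto1$ on the $x_2$ axis. The eigenvalues of $\A_\pm$ are $1$ and $\frac{17}{12}<\frac32$, so Step~1 above applies. In the coordinates $(x_1,x_3)$,
\[
K_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad K_1=K_2=\begin{pmatrix}6&6\\-6&-14\end{pmatrix},\qquad K=\begin{pmatrix}0&0\\48&0\end{pmatrix}.
\]
Thus all orbits starting near $(0,1,0)$ converge to cycles of period $3$. \qede
\end{remark}

\begin{remark}\label{rmk holder}
Theorem~\ref{thm pos} fails if $g$ is only assumed to be smooth and small in $C^{1,\theta}$, where $\theta<1$. Let $m=1$, and let $\lambda=M/Q$ be as in Proposition~\ref{prop arith}. Fix a smooth, compactly supported $\psi\ge0$ on $U$ which equals $\frac12\|u\|^2$ near $0$. For $a\ge1$ and small $\ell>0$, let $g(\omega)=a\ell^2\psi(\Pi_U\omega/\ell)$ on the lower hemisphere, and $g=0$ on the upper one.

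The surface $\Sigma_g$ avoids the open unit ball and its upper half is that of $S$, so $P_{\Sigma_g}(y_l\e)=\{(\sgn y_l)\e\}$. Also, $\A_+=I$ and $\A_-=(1-a)I$. Hence $K_l=y_l^{-1}I$ if $y_l>0$, and $K_l=\big(1+(1-|y_l|)(a-1)\big)^{-1}I$ if $y_l<0$. For a fixed large $a$ we get $\|K\|<1$, so by Proposition~\ref{prop cycle} an open set of starting points is attracted to cycles. On the other hand, $\|g\|_{C^{1,\theta}}=O(\ell^{1-\theta})\to0$ as $\ell\to0$. \qede
\end{remark}

\begin{thebibliography}{BLSSS18}

\bibitem[AB13]{AB13} F.~J. Arag\'on Artacho and J.~M. Borwein, \emph{Global convergence of a non-convex Douglas-Rachford iteration}, J. Global Optim. \textbf{57} (2013), 753--769.

\bibitem[BDL18]{BDL18} H.~H. Bauschke, M.~N. Dao and S.~B. Lindstrom, \emph{The Douglas-Rachford algorithm for a hyperplane and a doubleton}, arXiv:1804.08880.

\bibitem[Ben15]{Ben15} J.~Benoist, \emph{The Douglas-Rachford algorithm for the case of the sphere and the line}, J. Global Optim. \textbf{63} (2015), 363--380.

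\bibitem[BLSSS18]{BLSSS18} J.~M. Borwein, S.~B. Lindstrom, B.~Sims, A.~Schneider and M.~P. Skerritt, \emph{Dynamics of the Douglas-Rachford method for ellipses and $p$-spheres}, Set-Valued Var. Anal. \textbf{26} (2018), 385--403.

\bibitem[BS11]{BS11} J.~M. Borwein and B.~Sims, \emph{The Douglas-Rachford algorithm in the absence of convexity}, Fixed-Point Algorithms for Inverse Problems in Science and Engineering, Springer Optim. Appl. \textbf{49} (2011), 93--109.

\bibitem[DT17]{DT17} M.~N. Dao and M.~K. Tam, \emph{A Lyapunov-type approach to convergence of the Douglas-Rachford algorithm}, arXiv:1706.04846.

\bibitem[Gil16]{Gil16} O.~Giladi, \emph{A remark on the convergence of the Douglas-Rachford iteration in a non-convex setting}, arXiv:1609.08751.

\bibitem[GR17]{GR17} O.~Giladi and B.~S. R\"uffer, \emph{A Lyapunov function construction for a non-convex Douglas-Rachford iteration}, arXiv:1708.08697.

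\bibitem[HL13]{HL13} R.~Hesse and D.~R. Luke, \emph{Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems}, SIAM J. Optim. \textbf{23} (2013), 2397--2419.

\bibitem[LS18]{LS18} S.~B. Lindstrom and B.~Sims, \emph{Survey: Sixty years of Douglas-Rachford}, arXiv:1809.07181.

\bibitem[LM79]{LM79} P.-L. Lions and B.~Mercier, \emph{Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal. \textbf{16} (1979), 964--979.

\bibitem[Pha16]{Pha16} H.~M. Phan, \emph{Linear convergence of the Douglas-Rachford method for two closed sets}, Optimization \textbf{65} (2016), 369--385.

\end{thebibliography}

\end{document}
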